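\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\La}{\Lambda}
\newcommand{\lam}{\lambda}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\Large Cone Penalties Are a Complete Class\\[4pt] for Structured Sparsity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
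\end{center}

\begin{abstract}
\noindent
We ask how well a convex regularizer can exploit prior knowledge about the sparsity pattern of a regression vector. For this purpose Micchelli, Morales and Pontil proposed penalties which are infima of diagonal quadratic functions over a convex cone. We prove that nothing is gained by leaving their family. For every convex function there is a cone, with one auxiliary coordinate, whose penalty needs no more Gaussian measurements on any support, up to the width of the phase transition. An analogous statement holds for the worst case denoising risk, with an arbitrarily small loss.

We then determine what these penalties, and hence convex regularization as a whole, can achieve. An exact duality formula gives the optimal number of measurements for every family of supports. For a family of $e^L$ supports of maximal size $s$, this number is asymptotically $2L$ when $L\gg s$. When $L\ll s$, it is asymptotically the largest expected size of the union of two independent, identically distributed members of the family.
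\end{abstract}

\section{Introduction}
In sparse estimation one observes a vector
\begin{equation}
y=X\beta^*+\xi,
\end{equation}
where $X$ is an $m\times n$ matrix and $\xi$ is noise, and seeks the vector $\beta^*\in\R^n$, which has few nonzero components. If $X$ is Gaussian, $\xi=0$ and $\beta^*$ has $s\ll n$ nonzero components, then $\ell_1$ minimization passes from failure to success when $m$ is about $2s\log(n/s)$ \cite{DT}. Often more is known: the support of $\beta^*$ may be a subtree, a submatrix or a union of a few intervals. Many convex penalties have been designed to turn such knowledge into fewer measurements.

Micchelli, Morales and Pontil \cite{MMP} proposed a general scheme. Given a convex subset $\La$ of the positive orthant and $\rho>0$, they minimize $\|X\beta-y\|_2^2+2\rho\,\Omega(\beta|\La)$, where
\begin{equation}
\Omega(\beta|\La)=\inf\Big\{\frac12\sum_i\Big(\frac{\beta_i^2}{\lam_i}+\lam_i\Big):\lam\in\La\Big\}.
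\label{eq:omega}
\end{equation}
If $\La$ is a cone, this function is a norm. Their examples and simulations indicate that the scheme is more flexible than penalties built from groups of variables. Still, the functions \eqref{eq:omega} are very special, since they are concave in the squares $\beta_i^2$. This leaves two questions. Can some other convex function make better use of a given structure? And how many measurements does the best convex function need?

We answer both. Let $\delta_f(S)$ be the number of Gaussian measurements at which minimization of a convex function $f$ starts to recover the least favorable vector supported in $S$. Our main result, Theorem \ref{thm:complete}, associates with every $f$ a cone whose penalty $\omega$ satisfies
$$
\sqrt{\delta_\omega(S)}\le\sqrt{\delta_f(S)}+6\qquad\text{for all sets $S$ simultaneously.}
$$
The loss is of the order of the width of the phase transition. For the denoising risk it is arbitrarily small. In the language of decision theory, cone penalties are an essentially complete class. The cone has one auxiliary coordinate, and we show how to remove it at a small cost.

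Next, let $\F$ be any family of supports and let $\delta^*(\F)$ be the infimum of $\max_{S\in\F}\delta_f(S)$ over all convex $f$. We prove an exact formula for $\delta^*(\F)$ in terms of the vertex cones of polytopes with structured sparse vertices, and we evaluate it in two regimes. Let $s$ be the largest size of a member of $\F$. Then
$$
\delta^*(\F)\sim
\begin{cases}
2\log|\F|, & \text{if } \log|\F|\gg s,\\[2pt]
\max_\nu\E\,|S\cup S'|, & \text{if } \log|\F|\ll s,
\end{cases}
$$
where $S$ and $S'$ are drawn independently from a distribution $\nu$ on $\F$. No assumption is made on how the supports overlap. The first line extends the law $2s\log(n/s)$ to arbitrary structures. The lower bound in the second line is a consequence of completeness.

Structured recovery has been studied mostly through particular methods. Nonconvex decoders succeed with a number of measurements of order $s+\log|\F|$ \cite{BCDH,HZM}, and the authors of \cite{HZM} point out that they know of no convex relaxation for general structures. Convex relaxations of combinatorial penalties are constructed in \cite{OB}, quadratic variational forms are surveyed in \cite{BJMO}, and statistical upper bounds for the penalties \eqref{eq:omega} appear in \cite{MP,vdG}. Measurement bounds for the latent group Lasso are given in \cite{RRN}. That norm cannot serve for all families: when the groups are all sets of a given size $s\ge2$, it fails on vectors with one nonzero component \cite{TGV}. Sharp thresholds for block sparsity are found in \cite{DJM}, and limits of convex penalties in a Bayesian setting in \cite{CM}. The closest work is that of Traonmilin, Gribonval and Vaiter \cite{TGV}, who pose the problem of the best convex regularizer for a model and reduce it to atomic norms. They mention the statistical dimension as a criterion, and prove that the $\ell_1$ and nuclear norms are optimal for criteria based on restricted isometry. We are not aware of an earlier completeness theorem for the family \eqref{eq:omega}, or of an exact threshold for general families of supports.

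Section \ref{sec:pen} introduces our measures of performance and the cones that we use. Section \ref{sec:complete} proves completeness and Section \ref{sec:dual} the duality formula. In Section \ref{sec:number} we compute the optimal number of measurements, and in Section \ref{sec:ex} we treat some examples. Two auxiliary lemmas are proved in the appendix.

\section{Penalty function}
\label{sec:pen}
We begin with notation. We write $\N_n=\{1,\dots,n\}$ and $\R_{++}=(0,\infty)$. For $S\subseteq\N_n$, we let $\R^S$ be the space of vectors which vanish outside $S$, $u_{|S}$ the projection of $u$ onto it, and $\one_S$ the indicator vector of $S$. The vector of all ones is $\one$. Products, squares, roots and inequalities of vectors are understood componentwise, and $\sign(0)=1$. A set is {\em sign invariant} if it is preserved under multiplication by every $\sigma\in\{-1,1\}^n$. The support function of a compact set $K$ is $h_K$, and logarithms are natural.

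Throughout, $g$ is a standard Gaussian vector in $\R^n$, and for a nonempty set $C$ we put
$$
\Delta(C)=\E\,\dist(g,C)^2.
$$
If $C$ contains every cluster point of every sequence $u^k\in C_k$, then Fatou's lemma gives
\begin{equation}
\Delta(C)\le\liminf_{k\to\infty}\Delta(C_k).
\label{eq:lsc}
\end{equation}

A {\em regularizer} is any convex function $f:\R^n\to\R$. The normal cone of its sublevel set at $\beta$ is
$$
N_f(\beta)=\{u:\lb u,z-\beta\rb\le0\text{ whenever }f(z)\le f(\beta)\}.
$$
This cone contains $t\,\partial f(\beta)$ for every $t\ge0$. It is the union of these sets if $f$ is a seminorm and $f(\beta)>0$.

\begin{definition}
For a regularizer $f$ and $S\subseteq\N_n$ we define
$$
\delta_f(S)=\sup_{\beta\in\R^S}\Delta(N_f(\beta)),\qquad
r_f(S)=\sup_{\beta\in\R^S}\E\|\hat\beta-\beta\|_2^2,
$$
where $\hat\beta$ minimizes $\|z-(\beta+g)\|_2^2+2f(z)$ over $z\in\R^n$. A model is a family $\F$ of subsets of $\N_n$, at least one of them nonempty, and we set
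$$
\delta^*(\F)=\inf_f\ \max_{S\in\F}\ \delta_f(S),
$$
where the infimum is over all regularizers.
\end{definition}

The number $\delta=\Delta(N_f(\beta))$ is the statistical dimension of the descent cone of $f$ at $\beta$. Its meaning comes from the kinematic bounds of \cite{ALMT}. Let $X$ have independent standard Gaussian entries. Then $\beta$ is the unique minimizer of $f$ on $\{z:Xz=X\beta\}$ if $m\ge\delta+t$, and it is not if $m\le\delta-t$, in each case with probability at least $1-4\exp(-t^2/(8\delta+8t))$. Thus $\sqrt{\delta}$ locates the transition, on the scale of $\sqrt m$, to within a constant.

We also need the following bound from \cite{OH}:
\begin{equation}
\E\|\hat\beta-\beta\|_2^2\le\Delta(\partial f(\beta)).
\label{eq:risk}
\end{equation}
Indeed, let $e=\hat\beta-\beta$, so that $g-e\in\partial f(\hat\beta)$. For $u\in\partial f(\beta)$, monotonicity of the subdifferential gives $\lb g-e-u,e\rb\ge0$, whence $\|e\|_2\le\|g-u\|_2$.

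\begin{definition}
A cone penalty on $\R^n$ is a function $\beta\mapsto\rho\,\Omega((0,\beta)|\La)$, where $\rho>0$ and $\La$ is a nonempty convex cone in $\R_{++}^{1+n}$.
\end{definition}

Regularization with a cone penalty is the method of \cite{MMP} applied to $X$ with one zero column adjoined. The cones that we need are built from a nonempty compact set $K\subset\R^n$, namely
$$
\La(K,\rho)=\Big\{(\lam_0,\lam)\in\R_{++}^{1+n}:\ \sum_{i\in\N_n}\lam_iu_i^2\le\rho^2\lam_0\ \text{ for all }u\in K\Big\}.
$$
We denote the corresponding cone penalty by $\omega_{K,\rho}$ and set $Q(K)=\conv\{u^2:u\in K\}$.

\begin{proposition}
\label{prop:form}
For every $\beta\in\R^n$ we have that
\begin{equation}
\omega_{K,\rho}(\beta)=\max\Big\{\sum_{i\in\N_n}|\beta_i|\sqrt{\rho^2+v_i}:v\in Q(K)\Big\}.
\label{eq:form}
\end{equation}
\end{proposition}
\begin{proof}
Eliminating $\lam_0$ from \eqref{eq:omega}, we obtain that
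$$
\Omega((0,\beta)|\La(K,\rho))=\inf_{\lam\in\R^n_{++}}\ \max_{v\in Q(K)}\ \frac12\sum_{i\in\N_n}\Big(\frac{\beta_i^2}{\lam_i}+\lam_i\Big(1+\frac{v_i}{\rho^2}\Big)\Big).
$$
The objective is convex in $\lam$ and affine in $v$, and $Q(K)$ is compact and convex. By the minimax theorem we may exchange the two operations. The infimum over $\lam$ then equals $\sum_i|\beta_i|\sqrt{1+v_i/\rho^2}$.
\end{proof}

In particular, if $u^2\in\rho^2\one+Q(K)$, then $\lb u,\cdot\rb\le\omega_{K,\rho}$, and $u$ is a subgradient at every point where equality holds.

\section{Completeness}
\label{sec:complete}
In this section we show that every regularizer is dominated by a cone penalty. We shall attach a dual body $K$ to the regularizer and take its convex hull in the squared coordinates. This operation is familiar from the theory of $2$-convex Banach lattices \cite{LT}. It creates new faces, and the point is that none of them is farther from a Gaussian vector than the old ones.

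Let $K$ be compact, convex and sign invariant. Then $K_S:=K\cap\R^S$ is also the projection of $K$ onto $\R^S$. For $a\in K_S$ we define the fiber
$$
K(S,a)=\{u\in K:u_{|S}=a\}.
$$
The point $a$ is {\em exposed} if it is the only maximizer of $\lb\cdot,x\rb$ on $K_S$ for some $x\in\R^S$. In that case $K(S,a)=\partial h_K(x)$.

\begin{lemma}
\label{lem:mix}
Let $\kappa\ge1$ and $b\ge0$. Suppose that for every exposed point $a$ of $K_S$ there is $t\in[1/\kappa,\kappa]$ with $\Delta(tK(S,a))\le b^2$. Then, for every $\rho>0$ and $\beta\in\R^S$, there are a number $t\in[1/\kappa,\kappa]$ and a random vector $u=u(g)$ such that $u_{|S}$ is not random,
$$
u^2\in\rho^2\one+Q(K),\qquad\lb u,\beta\rb=\omega_{K,\rho}(\beta),
$$
and $(\E\|g-tu\|_2^2)^{1/2}\le b+\kappa\rho\sqrt n$.
\end{lemma}
\begin{proof}
Every extreme point of $K_S$ is a limit of exposed points \cite[Theorem 18.6]{Rock}. By \eqref{eq:lsc}, the hypothesis therefore holds for all extreme points.

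Let $v$ attain the maximum in \eqref{eq:form}. Then $v_{|S}$ is a convex combination of squares of points of $K_S$, and each of these points is a convex combination of extreme points. Since the square is convex, there are finitely many extreme points $a^j$ and positive weights $\theta_j$ of sum one such that
$$
v_{|S}\le\sum_j\theta_j(a^j)^2.
$$
Let $t_j$ be the number associated with $a^j$, and let $z^j=z^j(g)$ be the point of $t_jK(S,a^j)$ nearest to $g$. We define $t>0$ and weights $\alpha_j$ by
$$
t^{-2}=\sum_j\theta_jt_j^{-2},\qquad\alpha_j=\theta_jt^2/t_j^2.
$$
Then $t\in[1/\kappa,\kappa]$ and $\sum_j\alpha_j=1$.

The vector $v'=\sum_j\theta_j(z^j/t_j)^2$ belongs to $Q(K)$. On $S$ it is not random and is at least $v$, so it also attains the maximum in \eqref{eq:form}. Set $\sigma_i=\sign(\beta_i)$ for $i\in S$ and $\sigma_i=\sign(g_i)$ for $i\notin S$. The vector $u=\sigma\sqrt{\rho^2\one+v'}$ has the first three properties, and $tu$ lies within distance $\kappa\rho\sqrt n$ of
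$$
z=\sigma\Big(\sum_j\alpha_j(z^j)^2\Big)^{1/2}.
$$
For $i\in S$ the numbers $z_i$ and $z^j_i$ are not random, and hence
$$
\E(g_i-z_i)^2=\E g_i^2+z_i^2=\sum_j\alpha_j\,\E(g_i-z_i^j)^2.
$$
For $i\notin S$ the Cauchy--Schwarz inequality gives $g_iz_i\ge\sum_j\alpha_jg_iz^j_i$, and hence
$$
(g_i-z_i)^2\le\sum_j\alpha_j(g_i-z^j_i)^2.
$$
Summing over $i$, we conclude that $\E\|g-z\|_2^2\le b^2$.
\end{proof}

To apply the lemma to exact recovery, we must replace a normal cone by one of its slices. The next lemma is a version of a result of Foygel and Mackey \cite{FM}. We prove it in the appendix because we need to control the location of the slice.

\begin{lemma}
\label{lem:slice}
Let $a\ne0$, let $C$ be a compact convex subset of $a^\perp$ containing the origin, and let $N=\bigcup_{t\ge0}t(a+C)$. There is $t$ such that $1\le t\|a\|_2\le1+\sqrt n$ and
$$
\sqrt{\Delta(t(a+C))}\le\sqrt{\Delta(N)}+5.
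$$
\end{lemma}

\begin{theorem}
\label{thm:complete}
Let $f$ be any regularizer on $\R^n$.
\begin{enumerate}
\item[(a)] There is a cone penalty $\omega$ such that, for every $S\subseteq\N_n$,
$$\sqrt{\delta_\omega(S)}\le\sqrt{\delta_f(S)}+6.$$
\item[(b)] If $f$ is Lipschitz and $\epsilon>0$, there is a cone penalty $\omega$ such that, for every $S\subseteq\N_n$,
$$\sqrt{r_\omega(S)}\le\sqrt{r_f(S)}+\epsilon.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\bar f(\beta)=\max_\sigma f(\sigma\beta)$, the maximum being over all sign vectors. If it is attained at $\sigma$, then $N_{\bar f}(\beta)\supseteq\sigma N_f(\sigma\beta)$. Therefore $\delta_{\bar f}\le\delta_f$. The set $B=\{\beta:\bar f(\beta)\le\bar f(0)+1\}$ is a closed, convex and sign invariant neighborhood of the origin. Let $K$ be its polar, so that $K$ is compact, convex and sign invariant, and $B=\{\beta:h_K(\beta)\le1\}$. We verify the hypothesis of Lemma \ref{lem:mix} with $b=\sqrt{\delta_f(S)}+5$.

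Suppose first that $K_S\ne\{0\}$. The origin lies in the relative interior of $K_S$, so the norms of the exposed points are bounded above and away from zero. Let $a$ be exposed by $x\in\R^S$, normalized so that $h_K(x)=1$. Then $x$ is on the boundary of $B$, and
$$
N_{\bar f}(x)=N_{h_K}(x)=\bigcup_{t\ge0}tK(S,a).
$$
The set $K(S,a)-a$ is orthogonal to $a$ and contains the origin. Hence Lemma \ref{lem:slice} provides the required $t$, in a compact subset of $\R_{++}$ which does not depend on $a$.

If $K_S=\{0\}$, the only fiber is $K$. The convex function $\bar f$ is bounded above on the subspace $K^\perp\subseteq B$, and so it is constant there. Hence $N_{\bar f}(0)\subseteq{\rm span}\,K$, and
$$
\lim_{t\to\infty}\Delta(tK)=\Delta({\rm span}\,K)\le\delta_f(S).
$$
Thus any sufficiently large $t$ will do.

There are finitely many sets $S$, so one $\kappa$ serves for all of them. We take $\omega=\omega_{K,\rho}$ with $\rho\le1/(\kappa\sqrt n)$. The vector $tu$ in Lemma \ref{lem:mix} belongs to $N_\omega(\beta)$ and satisfies
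\begin{equation}
\big(\E\|g-tu\|_2^2\big)^{1/2}\le\sqrt{\delta_f(S)}+6,
\label{eq:cert}
\end{equation}
which proves the claim.

(b) Let $G$ be the closure of the set of all subgradients of $f$, which is compact, and let $K=\conv\bigcup_\sigma\sigma G$. We verify the hypothesis of Lemma \ref{lem:mix} with $\kappa=1$ and $b^2=r_f(S)$. Let $a$ be exposed by $x\in\R^S$, and choose $\sigma$ such that $h_K(x)=h_G(\sigma x)$. Then $K(S,a)\supseteq\sigma F$, where $F$ is the set of maximizers of $\lb\cdot,\sigma x\rb$ on $G$.

For $k\ge1$, let $\hat\beta^k$ be the estimate of $\beta^k=k\sigma x$ obtained with $f$, and put $u^k=\beta^k+g-\hat\beta^k$. Then $u^k\in\partial f(\hat\beta^k)\subseteq G$, and so $\hat\beta^k/k\to\sigma x$ for every fixed $g$. For all $z$ and all $w\in\partial f(z)$ we have that
$$
\lb u^k-w,\hat\beta^k-z\rb\ge0.
$$
Dividing by $k$, we see that every cluster point of $u^k$ belongs to $F$. By Fatou's lemma,
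$$
\Delta(K(S,a))\le\Delta(F)\le\liminf_{k\to\infty}\E\|g-u^k\|_2^2=\liminf_{k\to\infty}\E\|\hat\beta^k-\beta^k\|_2^2\le r_f(S).
$$
Lemma \ref{lem:mix} and inequality \eqref{eq:risk} now give the claim for $\omega=\omega_{K,\rho}$ with $\rho=\epsilon/\sqrt n$.
\end{proof}

The cone in part (b) has a simple description: it consists of all positive $(\lam_0,\lam)$ such that $\sum_i\lam_iu_i^2\le\rho^2\lam_0$ for every subgradient $u$ of $f$. The proof of that part uses only that the law of $g$ is sign invariant and has finite second moments. Hence the same cone works for all such noise distributions at once.

We end this section by removing the auxiliary coordinate. Its role can be played by any set of coordinates which the support does not exhaust.

\begin{proposition}
\label{prop:idle}
For every regularizer $f$ and every nonempty $J\subseteq\N_n$ there is a convex cone $\La\subseteq\R^n_{++}$ such that $\omega=\Omega(\cdot|\La)$ satisfies
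$$
\delta_\omega(S)\le\big(\sqrt{\delta_f(S)}+6\big)^2+|J|\qquad\text{whenever }J\not\subseteq S.
$$
\end{proposition}
\begin{proof}
Take $K$ and $\kappa$ from the proof of Theorem \ref{thm:complete}(a), and let
$$
\La=\Big\{\lam\in\R^n_{++}:\sum_{i\notin J}\lam_iu_i^2\le\rho^2\lam_j\ \text{ for all }u\in K,\ j\in J\Big\}.
$$
For $h\ge0$, the infimum of $\frac12(\beta_j^2/\lam_j+\lam_j)$ over $\lam_j>h$ equals the maximum of $|\beta_j|\sqrt{1-\theta}+\theta h/2$ over $\theta\in[0,1]$. Using this identity and arguing as in Proposition \ref{prop:form}, we find that
$$
\rho\,\omega(\beta)=\max\Big\{\rho\sum_{j\in J}|\beta_j|\sqrt{1-\theta_j}+\sum_{i\notin J}|\beta_i|\sqrt{\rho^2+\Theta v_i}:\ \theta\in[0,1]^J,\ v\in Q(K)\Big\},
$$
where $\Theta=\sum_{j\in J}\theta_j$. The minimax theorem applies because the pairs $(\theta,\Theta v)$ form a compact convex set, on which the objective is concave.

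Let $\beta\in\R^S$. Since $\beta_j=0$ for some $j\in J$, there is a maximizer with $\theta_j=1$, and so with $\Theta\ge1$. Apply Lemma \ref{lem:mix} to $\beta_{|J^c}$, with $\rho/\sqrt\Theta$ in place of $\rho$, to obtain $t$ and $u$. Let $\tilde u$ agree with $u$ outside $J$, and set $\tilde u_j=\sign(\beta_j)\rho\sqrt{(1-\theta_j)/\Theta}$ for $j\in J$. By the formula above, $\sqrt\Theta\,\tilde u$ is a subgradient of $\rho\,\omega$ at $\beta$. Consequently,
$$
\Delta(N_\omega(\beta))\le\E\|g-t\tilde u\|_2^2\le\big(\sqrt{\delta_f(S)}+5+\kappa\rho\sqrt n\big)^2+|J|(1+\kappa^2\rho^2),
$$
and it suffices to choose $\rho$ small.
\end{proof}

\section{Duality}
\label{sec:dual}
We now characterize the functions $S\mapsto\delta_f(S)$ which can be achieved. For a finite set $A\subset\R^n$ and $x\in\R^n$ we let
$$
N_A(x)=\{u:\lb u,z-x\rb\le0\ \text{ for all }z\in A\}.
$$
If $x\in A$, then $\Delta(N_A(x))$ is the statistical dimension of the tangent cone of the polytope $\conv A$ at $x$. It is at most $n$, and it is small when $x$ is a sharp vertex. A convex function attains its maximum over a polytope at a vertex, so a polytope without sharp vertices is an obstruction for every regularizer. The next theorem states that there is no other obstruction. Its proof removes sharp vertices one at a time, in the manner of the smallest-last ordering of a graph \cite{MB}.

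\begin{theorem}
\label{thm:dual}
Let $\mu$ be a nonnegative function on the subsets of $\N_n$ which is nondecreasing with respect to inclusion. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a norm $f$ with $\delta_f\le\mu+\epsilon$.
\item[(b)] For every $\epsilon>0$ there is a regularizer $f$ with $\delta_f\le\mu+\epsilon$.
\item[(c)] Every nonempty finite set $A\subset\R^n$ has a point $x$ with $\Delta(N_A(x))\le\mu(\supp x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If $x$ maximizes $f$ over $A$, then $N_f(x)\subseteq N_A(x)$. Since $A$ is finite, it follows that (b) implies (c). We prove in two steps that (c) implies (a).

{\em Step 1.} There is a compact, convex and sign invariant set $K\ne\{0\}$ such that the seminorm $p=h_K$ satisfies
\begin{equation}
\Delta(N_p(x))\le\mu(\supp x)\qquad\text{whenever }p(x)>0.
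\label{eq:semi}
\end{equation}
If $\mu(\{i\})\ge n$ for some $i$, we may take $p(x)=|x_i|$. So we assume that $\mu(\{i\})<n$ for all $i$.

For an integer $k\ge1$, start from the grid $A=k^{-1}{\mathbb Z}^n\cap[-k,k]^n$ and repeat the following operation. Choose $x\in A$ as in (c). If $x$ is one of the signed coordinate vectors $\pm e_i$, stop. Otherwise, delete $x$ and all its sign changes from $A$. The set remains sign invariant and retains all the vectors $\pm e_i$, so the process stops at some set $A_k$. Every deleted point $x$ was removed from a sign invariant superset of $A_k$, and therefore
\begin{equation}
\Delta(N_{A_k}(x))\le\mu(\supp x).
\label{eq:deleted}
\end{equation}

Let $K_k\subseteq[-1,1]^n$ be the polar of $A_k$. By the stopping rule, $\Delta(N_{A_k}(e_i))<n$ for some $i$, so $N_{A_k}(e_i)$ contains a vector $u\ne0$. Then $u_i=\|u\|_\infty$ and $u/u_i\in K_k$. Passing to a subsequence, we may thus assume that $K_k$ converges in the Hausdorff metric to a compact, convex and sign invariant set $K\ne\{0\}$.

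It suffices to prove \eqref{eq:semi} when $p(x)=1$. We have $h_{K_k}(x)\to1$ and $h_{K_k}\le\|\cdot\|_1$. Rounding $(1+\eta_k)x$ to the grid, where $\eta_k\downarrow0$ slowly enough, we obtain for large $k$ grid points $x^k\to x$ with $\supp x^k\subseteq\supp x$ and $h_{K_k}(x^k)>1$. These points are not in $A_k$, so they satisfy \eqref{eq:deleted}. If $u^k\in N_{A_k}(x^k)$, then $\lb u^k,x^k\rb\ge\|u^k\|_\infty$ and $u^k\in\lb u^k,x^k\rb K_k$. Any cluster point $u$ therefore satisfies $\lb u,x\rb\ge0$ and $u\in\lb u,x\rb K$, which implies that $u\in N_p(x)$. Now \eqref{eq:lsc} gives \eqref{eq:semi}.

{\em Step 2.} We construct the norm by induction on $n$. The kernel of $p$ is a coordinate subspace $\R^I$ with $I\ne\N_n$. If $I$ is empty, we take $f=p$, noting that $N_f(0)=\R^n$ for every norm $f$.

Otherwise, observe that for $x\in A\subset\R^I$ the number $\Delta(N_A(x))$ is the same whether it is computed in $\R^I$ or in $\R^n$. Hence (c) holds in $\R^I$, and there is a norm $q$ on $\R^I$ with $\delta_q(S)\le\mu(S)+\epsilon/2$ for $S\subseteq I$. We put
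$$
f(x)=p(x)+\eta\,q(x_{|I}),\qquad\eta>0.
$$
Choose $c>0$ such that $K$ contains the ball of radius $c$ in $\R^{I^c}$, and let $C$ bound the Euclidean norms of the subgradients of $q$.

Suppose that $p(x)>0$. The point of $N_p(x)$ nearest to $g$ has the form $tu$ with $u\in\partial p(x)$. Since $\|u\|_2\ge c$, we have $t\le\|g\|_2/c$. For $w\in\partial q(x_{|I})$ the vector $t(u+\eta w)$ is in $N_f(x)$, and so
$$
\dist(g,N_f(x))\le\dist(g,N_p(x))+\eta C\|g\|_2/c.
$$
Suppose next that $x\in\R^I\setminus\{0\}$, so that $\partial f(x)=K+\eta\,\partial q(x)$. Let $tw$, with $w\in\partial q(x)$, be the point of $N_q(x)$ nearest to $g_{|I}$, and set $t'=t+\eta\|g\|_2/c$. Then $g_{|I^c}+t'w\in(t'/\eta)\,\partial f(x)$, and so
$$
\dist(g,N_f(x))\le\dist(g_{|I},N_q(x))+\eta C\|g\|_2/c.
$$
Both bounds are uniform in $x$. Hence $\delta_f\le\mu+\epsilon$ when $\eta$ is small.
\end{proof}

\begin{corollary}
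\label{cor:dual}
For every model $\F$ we have that
$$
\delta^*(\F)=\sup_A\ \min_{x\in A}\ \Delta(N_A(x)),
$$
where $A$ ranges over the nonempty finite subsets of $\bigcup_{S\in\F}\R^S$.
\end{corollary}
\begin{proof}
For $d\in[0,n]$, apply the theorem to the function $\mu$ which equals $d$ on the subsets of members of $\F$ and $n$ on all other sets. Statement (b) says that $\delta^*(\F)\le d$, and statement (c) that the supremum is at most $d$.
\end{proof}

\section{Number of measurements}
\label{sec:number}
By duality, an upper bound on the number of measurements amounts to finding a sharp vertex in a given polytope. We shall find one by maximizing a random linear function. For $w\in\R^n$ we define
$$
V_w(S)=\sum_{i\in S}(1+w_i^2)+\sum_{i\notin S}(1-w_i)^2=\|\one-w\|_2^2+2\lb w,\one_S\rb.
$$
We use Talagrand's inequality \cite{Tal}: a random vector $Y$ whose law has relative entropy $H$ with respect to the standard Gaussian measure can be coupled with a standard Gaussian vector $Z$ so that $\E\|Y-Z\|_2^2\le2H$.

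\begin{proposition}
\label{prop:upper}
Let $\pi$ be a probability distribution on the subsets of $\N_n$, let $w\in[0,1]^n$ and let $\epsilon>0$. There is a norm $f$ such that, for every $S\subseteq\N_n$,
$$
\sqrt{\delta_f(S)}\le\sqrt{V_w(S)}+\sqrt{2\log(1/\pi(S))}+\epsilon.
$$
\end{proposition}
\begin{proof}
By continuity we may assume that $w$ has positive components. Let
$$
c(T)=\big(\sqrt{V_w(T)}+\sqrt{2\log(1/\pi(T))}\big)^2,\qquad\mu(S)=\min\big\{n,\ \min_{T\supseteq S}c(T)\big\}.
$$
We verify condition (c) of Theorem \ref{thm:dual} for a finite set $A$. We may assume that $\mu(\supp x)<n$ for all $x\in A$, and we choose sets $T(x)\supseteq\supp x$ with $c(T(x))=\mu(\supp x)$.

For almost every $y\in\R^n$ the function $\lb wy,\cdot\rb$ has a unique maximizer $\hat x(y)$ in $A$. Since $\pi$ has total mass one, there is a set $T$ among the $T(x)$ for which the event $\{T(\hat x(g))=T\}$ has probability at least $\pi(T)>0$. Let $Y$ have the law of $g$ conditioned on this event. Its relative entropy is at most $\log(1/\pi(T))$. Moreover, $\hat x(Y)$ is the maximizer among the points $x$ with $T(x)=T$. These points lie in $\R^T$, so $\hat x(Y)$ is a function of $Y_{|T}$ alone.

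We apply Talagrand's inequality to the law of $Y_{|T}$ and to the conditional laws of $Y_{|T^c}$ given $Y_{|T}$. By the chain rule for relative entropy, we obtain a vector $Z$ with
$$
\E\|Y-Z\|_2^2\le2\log(1/\pi(T)),
$$
such that $Z_{|T}$ and $Z_{|T^c}$ are standard Gaussian and $Z_{|T^c}$ is independent of $Y_{|T}$. Let $g'$ agree with $Z$ outside $T$ and have new independent standard Gaussian components on $T$. Then $g'$ is a standard Gaussian vector independent of $\hat x(Y)$, and $\E\|g'-wZ\|_2^2=V_w(T)$. Since $wY\in N_A(\hat x(Y))$, the triangle inequality yields
$$
\E\,\Delta\big(N_A(\hat x(Y))\big)\le\E\|g'-wY\|_2^2\le c(T).
$$
Hence some $x\in A$ with $T(x)=T$ satisfies $\Delta(N_A(x))\le c(T)=\mu(\supp x)$.
\end{proof}

With a model $\F$ we associate the three numbers
$$
s=\max_{S\in\F}|S|,\qquad L=\log|\F|,\qquad U=\max_\nu\,\E|S\cup S'|,
$$
where $S$ and $S'$ are independent with a common law $\nu$ on $\F$. Clearly $s\le U\le2s$. In terms of the marginals $p_i=\PP(i\in S)$,
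\begin{equation}
U=\max\Big\{\sum_{i\in\N_n}(2p_i-p_i^2):p\in\conv\{\one_S:S\in\F\}\Big\}.
\label{eq:U}
\end{equation}
We claim that
\begin{equation}
U=\min_{w\in\R^n}\ \max_{S\in\F}\ V_w(S),
\label{eq:Udual}
\end{equation}
and that the minimum is attained in $[0,1]^n$. Let $p$ be optimal in \eqref{eq:U}. For every $w$ we have $\max_SV_w(S)\ge\|\one-w\|_2^2+2\lb w,p\rb\ge U$. For $w=\one-p$, optimality of $p$ gives $\lb w,\one_S\rb\le\lb w,p\rb$ for all $S\in\F$, and so $V_w(S)\le U$.

For the lower bound we need a counting lemma, which adapts an argument of Barvinok and Samorodnitsky \cite{BS}. Its proof is in the appendix.

\begin{lemma}
\label{lem:count}
Let $M$ be a positive integer, and let the random set $R$ contain each $i\in\N_n$ with probability $1/M$, independently of the other indices and of $g$. Then
$$
\E\max_{T\in\F}\|g_{|T\cap R}\|_2^2\ge\frac M{M+1}\big(2L-4s\log(M+1)\big).
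$$
\end{lemma}

\begin{theorem}
\label{thm:number}
For every model $\F$ we have that
\begin{equation}
\sqrt U-6\le\sqrt{\delta^*(\F)}\le\sqrt U+\sqrt{2L}
\label{eq:two}
\end{equation}
and
\begin{equation}
\big(\sqrt{\delta^*(\F)}+1\big)^2\ge2L-5s-4s\log(2+L/s).
\label{eq:ent}
\end{equation}
\end{theorem}
\begin{proof}
The upper bound in \eqref{eq:two} follows from Proposition \ref{prop:upper}, with $\pi$ uniform on $\F$ and $w$ optimal in \eqref{eq:Udual}.

For the lower bound, let $f$ be a regularizer and let $\omega=\omega_{K,\rho}$ be the cone penalty constructed in Theorem \ref{thm:complete}(a). Choose $S\in\F$ which maximizes $\omega(\one_S)$. Take the number $t$ and the random vector $u$ which Lemma \ref{lem:mix} provides for $\beta=\one_S$, so that \eqref{eq:cert} holds. Put $\bar u=(\E u^2)^{1/2}$. Because $Q(K)$ is convex, $\bar u^2\in\rho^2\one+Q(K)$. Moreover $\bar u=|u|$ on $S$. Hence, for every $T\in\F$,
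$$
\lb\bar u,\one_T\rb\le\omega(\one_T)\le\omega(\one_S)\le\lb\bar u,\one_S\rb.
$$
Let $w=t\bar u$. For $i\in S$ we have $\E(g_i-tu_i)^2=1+w_i^2$. For $i\notin S$ the triangle inequality in $L^2$ gives $\E(g_i-tu_i)^2\ge(1-w_i)^2$. Therefore
$$
\E\|g-tu\|_2^2\ge V_w(S)=\max_{T\in\F}V_w(T)\ge U,
$$
and \eqref{eq:cert} completes the proof of \eqref{eq:two}.

To prove \eqref{eq:ent}, let $x$ maximize $f$ over the intersection of $\bigcup_{T\in\F}\R^T$ with the Euclidean unit sphere, and choose $S\in\F$ with $x\in\R^S$. Let $u$ be the point of $N_f(x)$ nearest to $g$, and put $\tau=\lb u,x\rb$. By the choice of $x$, we have $\|u_{|T}\|_2\le\tau$ for all $T\in\F$. The random variable
$$
H=\tau^2+\|(g-u)_{|S^c}\|_2^2
$$
satisfies $\sqrt H\le\|g-u\|_2+|\lb g,x\rb|$, and so $\E H\le(\sqrt{\delta_f(S)}+1)^2$.

Assign each index independently and uniformly to one of $M$ classes $R_1,\dots,R_M$, and let $W_j=\max_{T\in\F}\|g_{|(T\cap R_j)\setminus S}\|_2^2$. The triangle and Cauchy--Schwarz inequalities give
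$$
W_j\le\big(\tau+\|(g-u)_{|R_j\setminus S}\|_2\big)^2\le(M+1)\Big(\frac{\tau^2}M+\|(g-u)_{|R_j\setminus S}\|_2^2\Big).
$$
Thus $\sum_jW_j\le(M+1)H$. On the other hand, $W_j\ge\max_T\|g_{|T\cap R_j}\|_2^2-\|g_{|S\cap R_j}\|_2^2$. By Lemma \ref{lem:count},
$$
\E H\ge\Big(\frac M{M+1}\Big)^2\big(2L-4s\log(M+1)\big)-s\ge2L-\frac{4L}{M+1}-4s\log(M+1)-s.
$$
The choice $M=\lfloor L/s\rfloor+1$ yields \eqref{eq:ent}.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Consider any sequence of models with $s+L\to\infty$. If $L/s\to0$, then $\delta^*(\F)\sim U$. If $L/s\to\infty$, then $\delta^*(\F)\sim2L$. Whatever the behavior of $L/s$, there are cone penalties $\omega$ with
$$
\max_{S\in\F}\delta_\omega(S)\sim\delta^*(\F).
$$
If $s=o(n)$, they may be taken of the form $\Omega(\cdot|\La)$ with a convex cone $\La\subseteq\R_{++}^n$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:number} gives the first two claims and shows that $\delta^*(\F)\to\infty$. The third claim then follows from Theorem \ref{thm:complete}(a). For the last one, let $j\le s$ be the largest integer such that every set of size $j$ lies in a member of $\F$. If $j\ge1$, apply \eqref{eq:ent} to the model of all sets of size $j$. Since $j^{-1}\log\binom nj\ge\log(n/s)\to\infty$, we obtain that $j=o(\delta^*(\F))$. Now use Proposition \ref{prop:idle} with a set $J$ of size $j+1$ which lies in no member of $\F$.
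\end{proof}

Huang, Zhang and Metaxas \cite{HZM} measure a support by its size and its length in a prefix code. Our results show that this notion is also intrinsic to convex regularization. Up to a factor close to one and a multiple of $|S|$, every code length bounds $\delta_f(S)/2$ for some $f$, and every function $\delta_f(S)/2$ obeys Kraft's inequality.

\begin{corollary}
For every probability distribution $\pi$ on the subsets of $\N_n$ there is a cone penalty $\omega$ such that, for all $S$,
$$
\sqrt{\delta_\omega(S)}\le\sqrt{2\log(1/\pi(S))}+\sqrt{2|S|}+7.
$$
Conversely, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $n$ and every regularizer $f$ on $\R^n$,
$$
\sum_{S\ne\emptyset}\exp\Big(-\frac{1+\epsilon}2\,\delta_f(S)-C_\epsilon|S|\Big)\le1.
$$
\end{corollary}
\begin{proof}
The first claim follows from Proposition \ref{prop:upper} with $w=\one$ and Theorem \ref{thm:complete}(a). For the second, fix integers $s,k\ge1$ and consider the family of sets $S$ with $|S|=s$ and $k-1\le\delta_f(S)<k$. If it is nonempty, it is a model with $\delta^*\le k$. By \eqref{eq:ent}, the logarithm of its cardinality is at most $(1+\epsilon/2)k/2+Cs$, where $C$ depends only on $\epsilon$. Its contribution to the sum is therefore at most $\exp((1+\epsilon)/2-\epsilon k/4-(C_\epsilon-C)s)$. We sum over $s$ and $k$ and choose $C_\epsilon$ large.
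\end{proof}

\section{Examples}
\label{sec:ex}
In this section we evaluate the threshold for three models. The first two come from \cite{MMP}.

\medskip
\noindent{\bf Contiguous regions.} Let $\F$ consist of the unions of at most $r$ intervals with total length at most $s$, where $r\ge2$. In \cite{MMP} the number of regions is regarded as information which convex methods cannot use. Here $L\le2r\log(n+1)$. Formula \eqref{eq:U} and the Cauchy--Schwarz inequality give $U\le2s-s^2/n$, and a uniformly random cyclic shift of an interval of length $s$ attains this value. Hence, if $r\log n=o(s)$, then
$$
\delta^*(\F)\sim2s-s^2/n.
$$
This agrees with the threshold of the group Lasso for long blocks \cite{DJM}. Thus convex penalties do remove the factor $\log(n/s)$, but none of them comes closer than this to the dimension $s$ of the signal.

\medskip
\noindent{\bf Two end segments.} The second order wedge of \cite{MMP} favors supports made of an initial and a final segment. Let $\F$ consist of such supports with total length at most $s\le n/2$. Then $L\le2\log(s+1)$, and the maximum in \eqref{eq:U} is attained when $p_i=1/2$ on the first $s$ and the last $s$ indices. Hence $\delta^*(\F)\sim3s/2$ as $s\to\infty$.

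\medskip
\noindent{\bf Submatrices.} Let the indices be the entries of a $d\times d$ matrix, and let $\F$ consist of its $k\times k$ submatrices. Then $s=k^2$, $L=2\log\binom dk$ and $U=2k^2-k^4/d^2$. Hence $\delta^*(\F)\sim4k\log d$ if $k\ll\log d$, and $\delta^*(\F)\sim2k^2-k^4/d^2$ if $k\gg\log d$. For $k\ll d$, the $\ell_1$ norm needs about $4k^2\log(d/k)$ measurements.

\section{Conclusion}
We have shown that the penalties of \cite{MMP} are as powerful as arbitrary convex functions in exploiting knowledge of the support, both for Gaussian measurements and for denoising. We have also characterized the number of measurements that they can achieve, and evaluated it when the entropy of the model is large or small compared with its sparsity.

Three limitations should be noted. First, when $L$ and $s$ are comparable, as for rooted subtrees of a binary tree, Corollary \ref{cor:dual} is exact but our explicit bounds match only up to a constant factor. Second, we make no claim about running time. Membership in $\La(K,\rho)$ requires maximizing a convex quadratic function over $K$, and it would be valuable to know when a tractable regularizer is dominated by a tractable cone penalty. Third, completeness concerns the worst vector on each support, and it cannot hold vector by vector. At a vector with components $\pm1$ the $\ell_\infty$ norm has statistical dimension $n/2$, whereas a cone penalty is differentiable there and has statistical dimension $n-1/2$. Which priors on the magnitudes admit an optimal cone penalty remains open.

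\appendix
\section{Appendix}
Here we prove the two lemmas which were postponed.

\begin{proof}[Proof of Lemma \ref{lem:slice}]
We use two standard facts: a $1$-Lipschitz function of $g$ has variance at most one, and every median of a random variable is within one standard deviation of its mean. We may assume that $\|a\|_2=1$. Let $\Pi$ be the projection onto the closed convex cone $N$, and let $\tau=\lb\Pi g,a\rb$. This function of $g$ is $1$-Lipschitz and $0\le\tau\le\|g\|_2$. Put $t=\E\tau+1$, so that $1\le t\le1+\sqrt n$ and $\PP(\tau\le t)\ge1/2$.

Let $d_0=\dist(g,N)$ and $d_1=\dist(g,t(a+C))$. If $\tau\le t$, then $\tau C\subseteq tC$, and so $\Pi g+(t-\tau)a\in t(a+C)$. Hence the random variable $d_1-d_0+\tau-t$ has a nonpositive median. Its standard deviation is at most $3$, and therefore $\E d_1\le\E d_0+4$. Finally,
$$
(\E d_1^2)^{1/2}\le\E d_1+1\le\sqrt{\Delta(N)}+5.
$$
\end{proof}

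\begin{proof}[Proof of Lemma \ref{lem:count}]
For $r\ge0$ we have the Gaussian tail bound $\PP(|g_1|>r)\ge\sqrt{2/\pi}\,e^{-r^2/2}/(1+r)$ and the inequality $(1+r)^2\le(M+1)(1+r^2/M)\le(M+1)e^{r^2/M}$. Together they give
$$
\PP(|g_1|>r)\ge\frac1{M+1}\exp\Big(-\frac{M+1}{2M}\,r^2\Big).
$$
Consequently, the independent nonnegative variables
$$
\zeta_i=2\log(M+1)+\frac{M+1}{2M}\,g_i^2\,(\one_R)_i
$$
satisfy $\PP(\zeta_i>y)\ge\min(1,e^{-y})\ge1/(1+e^y)$ for all $y\in\R$. Integrating, we obtain that $\E\max(\zeta_i-y,0)\ge\log(1+e^{-y})$. Equivalently, for all $a,b>0$,
\begin{equation}
\E\max(\log a,\ \zeta_i+\log b)\ge\log(a+b).
\label{eq:logistic}
\end{equation}

We claim that $\E\max_{T\in\F}\sum_{i\in T}\zeta_i\ge\log|\F|$ for every nonempty family $\F$ of subsets of $\N_n$. We use induction on $n$, the case $n=0$ being trivial. Let $a$ be the number of members of $\F$ which omit $n$, and $b$ the number which contain it. If $a$ or $b$ is zero, the claim follows from the induction hypothesis and $\zeta_n\ge0$. Otherwise, we condition on $\zeta_n$. By Jensen's inequality and the induction hypothesis, the conditional expectation is at least $\max(\log a,\zeta_n+\log b)$, and \eqref{eq:logistic} proves the claim. It follows that
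$$
L\le2s\log(M+1)+\frac{M+1}{2M}\,\E\max_{T\in\F}\|g_{|T\cap R}\|_2^2,
$$
which is the assertion.
\end{proof}

\end{document}
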